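\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\PTp}{P_{T^\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rootpcp}{$\sqrt{\mathrm{PCP}}$}

\title{Square Root Principal Component Pursuit:\\
A Short Proof without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yan and Wright showed that Square Root Principal Component Pursuit
separates a low-rank matrix from sparse outliers, with error proportional to the
noise, using parameters that depend only on the matrix dimensions. Their proof
builds on the stability theorem for stable PCP and on the dual certificate of
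noiseless robust PCA. We give a short, elementary proof that needs neither. It
rests on one inequality, which limits the $\ell_1$ mass that any matrix can place
on the random set of corrupted entries, and which we prove from scratch. The same
argument allows arbitrary outlier signs, saves a logarithm in the rank condition,
and improves the dependence of the error on the dimension.
\end{abstract}

\section{Introduction}

In noisy robust PCA, one observes a matrix
\begin{equation}
D=\underset{\text{low-rank}}{L_0}+\underset{\text{sparse}}{S_0}
  +\underset{\text{noise}}{Z_0}
\end{equation}
and wishes to estimate its first two components. The usual convex estimators have
a parameter that must be matched to the size of $Z_0$. Following the square root
Lasso \cite{BCW}, Zhang, Yan and Wright \cite{ZYW} removed this requirement by
penalizing the unsquared norm of the residual. Their main theorem says that the
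resulting program, \emph{square root principal component pursuit} (\rootpcp), is
stable at every noise level.

Most of the work behind that theorem is done in two earlier papers
\cite{CLMW,ZLWCM}, and goes into constructing and exploiting a dual certificate.
We show that this work can be avoided altogether. Our proof compares the objective
at the minimizer and at the ground truth, term by term. Apart from basic linear
algebra and probability, the only outside fact it uses is the volumetric bound on
the size of a net of the sphere.

\subsection{Notations and Assumptions}

The matrices $D,L_0,S_0,Z_0$ are real and of size $n_1\times n_2$, with
$n_1\ge n_2$. We write $\|H\|$, $\|H\|_F$ and $\|H\|_*$ for the spectral,
Frobenius and nuclear norms, $\|H\|_1$ and $\|H\|_\infty$ for the entrywise norms,
and $H^*$ for the transpose. Recall that
\[
\|H\|_F\le\|H\|_*\le\sqrt{n_2}\,\|H\|_F,\qquad
\|H\|_F\le\|H\|_1\le\sqrt{n_1n_2}\,\|H\|_F .
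\]
The matrix $L_0$ is deterministic, with rank $r$ and compact SVD $U\Sigma V^*$.
The orthogonal projection onto its tangent space $T$ is $P_T=I-\PTp$, where
$\PTp H=(I-UU^*)H(I-VV^*)$. The matrix $S_0$ vanishes outside a set $\Omega$ of
entries, and $P_\Omega$ sets the entries outside $\Omega$ to zero. We put
$X_0=(L_0,S_0)$. Logarithms are natural.

\begin{assumption}\label{as:inc}
$L_0$ is $\nu$-incoherent:
\[
\max_i\|U^*e_i\|^2\le\frac{\nu r}{n_1},\qquad
\max_j\|V^*e_j\|^2\le\frac{\nu r}{n_2},\qquad
\|UV^*\|_\infty\le\sqrt{\frac{\nu r}{n_1n_2}} .
\]
\end{assumption}

\begin{assumption}\label{as:supp}
$\Omega$ is a uniformly random set of $m$ entries.
\end{assumption}

These are the assumptions of \cite{ZYW}, except that we do not ask the signs of
$S_0$ to be random. Summing the first incoherence bound over $i$ gives
$r\le\nu r$. The first two bounds also give
\begin{equation}\label{eq:lev}
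\|P_T(e_ie_j^*)\|_F^2=1-(1-\|U^*e_i\|^2)(1-\|V^*e_j\|^2)\le\frac{2\nu r}{n_2}.
\end{equation}

\subsection{Problem Formulation and Main Results}

The estimator of \cite{ZYW} is
\begin{equation}\label{eq:pcp}
\sqrt{\mathrm{PCP}}:\quad
\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F,
\qquad \lambda=\frac1{\sqrt{n_1}},\quad \mu=\sqrt{\frac{n_2}{2}} .
\end{equation}

\begin{theorem}\label{thm:main}
There is a numerical constant $\rho_s>0$ with the following property. Suppose that
Assumptions \ref{as:inc} and \ref{as:supp} hold, that $n_1\ge13$, and that
\begin{equation}\label{eq:cond}
\nu r\le\frac{n_2}{10\log n_1},\qquad m\le\rho_s n_1n_2 .
\end{equation}
Then, with probability at least $1-4n_1^{-10}$, for all $S_0$ supported in
$\Omega$ and all $Z_0$, every minimizer $\widehat X=(\widehat L,\widehat S)$ of
\eqref{eq:pcp} satisfies
\begin{equation}\label{eq:main}
\|\widehat X-X_0\|_F\le\|\widehat X-X_0\|_1\le15\sqrt{n_1n_2}\,\|Z_0\|_F .
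\end{equation}
If $r\ge1$, it also satisfies
\begin{equation}\label{eq:sharper}
\|\widehat X-X_0\|_F\le15\sqrt{\nu r n_1}\,\|Z_0\|_F .
\end{equation}
\end{theorem}

The main theorem of \cite{ZYW} (Theorem 1.1 there) asserts that
$\|\widehat X-X_0\|_F\le560\sqrt{n_1n_2}\|Z_0\|_F$ with probability at least
$1-cn_1^{-10}$, when the signs are random,
$r\le\rho_rn_2\nu^{-1}(\log n_1)^{-2}$ and $m\le\rho_sn_1n_2$. Here $c$, $\rho_s$
and $\rho_r\le1/10$ are unspecified positive constants. This follows from
\eqref{eq:main}, for every $\rho_r\le1/10$. Indeed, for $n_1\ge13$ those
hypotheses imply \eqref{eq:cond}, and with $c=12^{10}$ there is nothing to prove
for $n_1\le12$. We have not optimized $\rho_s$, and the value our proof gives is
very small.

Why is no certificate needed? Consider moving from $(L_0,S_0)$ to $(L_0+H,S_0-H)$,
which leaves the residual unchanged. The nuclear norm grows by at least
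$\|\PTp H\|_*-\|UV^*\|_\infty\|H\|_1$, and $\|UV^*\|_\infty$ is only a small
fraction of $\lambda$. The $\ell_1$ term grows by at least
$\lambda\|H\|_1-2\lambda\|P_\Omega H\|_1$. So the objective goes up as soon as
$\|P_\Omega H\|_1$ is a small fraction of the norm
\begin{equation}\label{eq:N}
N(H)=\|H\|_1+\sqrt{n_1}\,\|\PTp H\|_* .
\end{equation}
We prove this for all $H$ at once. The reason it is easy is that, for any matrix
$E$,
\begin{equation}\label{eq:split}
\ip{E}{H}=\ip{P_TE}{H}+\ip{E}{\PTp H}
\le\max\{\|P_TE\|_\infty,\ \lambda\|E\|\}\cdot N(H),
\end{equation}
and both quantities in the maximum are small when $E$ is a sparse matrix of random
signs.

\subsection{Relationship to the Literature}

The proof in \cite{ZYW} views $\widehat X$ as a solution of stable PCP with a
data-dependent radius. It then combines the stability theorem of Zhou et al.\
\cite{ZLWCM}, a variant of that theorem for the case where $X_0$ is infeasible,
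and a tightened form of the certificate of Cand\`es, Li, Ma and Wright
\cite{CLMW}. The certificate, which also underlies \cite{ZLWCM}, requires an
operator concentration bound for $P_TP_\Omega P_T$, the golfing scheme of Gross
\cite{Gross}, and a Neumann series for the signs of $S_0$. The later noiseless
analyses \cite{Li,CJSC} use golfing too. Subsequent work on \rootpcp{}
\cite{DLZ} concerns algorithms and quotes the guarantee of \cite{ZYW}; we know of
no other proof of it. None of these results is used below. In fact, the exact
recovery theorem of \cite{CLMW} follows from Theorem \ref{thm:main}: when $Z_0=0$,
the pair $X_0$ is the unique minimizer of \eqref{eq:pcp}, and hence also the unique
minimizer among pairs with $L+S=D$.

Our key inequality, Lemma \ref{lem:nsp}, is a form of the null space property of
compressed sensing \cite[Chapter 4]{FR}. The closest earlier result that we know
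is due to Gong, Lai and Ma \cite[Theorem 2]{GLM}, who study the local geometry of
a nonconvex formulation. They bound $\|P_\Omega H\|_1/\|H\|_1$ for $H\in T$ by
generic chaining, for corruption rates up to order $1/\log n_1$ and ranks up to
order $\sqrt{n_2/\nu}/\log n_1$. They also use \eqref{eq:lev} to pass from the
$\ell_1$ norm to the Frobenius norm, as we do for \eqref{eq:sharper}. Lemma
\ref{lem:nsp} covers all matrices $H$, a constant corruption rate, and nearly
linear rank.

The probabilistic tools are classical. Lemma \ref{lem:comp} merges symmetrization
with the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT},
and its proof adapts their coordinate-by-coordinate argument. Using contraction to
sample the $\ell_1$ norm on a subspace goes back to Talagrand \cite{Tal}; the term
$\|P_TE\|_\infty$ in \eqref{eq:split} follows that idea, as presented by Cohen and
Peng \cite{CP}. Contraction followed by spectral--nuclear duality, which gives the
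term $\|E\|$, is standard in low-rank estimation; see Elsener and van de Geer
\cite{EvdG}. The subgaussian bound for sparse signs was used in robust PCA by
Wright et al.\ \cite[Lemma 4.8]{WGRM}. What we add is the norm \eqref{eq:N}, which
joins these two uses of contraction, and the observation that the resulting
inequality alone implies the theorem.

\section{Analysis}

The argument has three ingredients:
\begin{itemize}
\item a comparison that replaces a random sum of absolute values by a linear form
in random signs (Lemma \ref{lem:comp});
\item union bounds for the two quantities in \eqref{eq:split} (Lemma
\ref{lem:mom});
\item the resulting bound on $\|P_\Omega H\|_1$ (Lemma \ref{lem:nsp}).
\end{itemize}
Given the last of these, Theorem \ref{thm:main} follows by adding three
deterministic inequalities, one for each term of the objective. We state the
lemmas here and give all proofs in Appendix \ref{app}.

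For $0\le p\le1/2$, call a random variable a \emph{$p$-sign} if it takes the
values $1,-1,0$ with probabilities $p,p,1-2p$.

\begin{lemma}\label{lem:comp}
Let $K\subset\R^d$ be compact and nonempty, and let $0\le p\le1/2$. If
$\delta_1,\dots,\delta_d$ are independent Bernoulli$(p)$ variables and
$\xi_1,\dots,\xi_d$ are independent $p$-signs, then
\[
\Ex\max_{h\in K}\exp\Big(\sum_i(\delta_i-2p)|h_i|\Big)
\le\Ex\max_{h\in K}\exp\Big(\sum_i\xi_ih_i\Big).
\]
\end{lemma}

The second lemma determines the constant $\rho_s$ of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:mom}
There is a numerical constant $0<\rho_s\le1/100$ with the following property.
Suppose that Assumption \ref{as:inc} holds, $n_1\ge13$ and
$\nu r\le n_2/(10\log n_1)$. Let $E$ be an $n_1\times n_2$ matrix of independent
$p$-signs with $p\le\rho_s$, and let $t=100\log n_1$. Then
\[
\Ex\, e^{t\|P_TE\|_\infty}\le n_1^6,\qquad
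\Ex\, e^{t\lambda\|E\|}\le n_1^6 .
\]
\end{lemma}

The third lemma contains everything we need to know about $\Omega$.

\begin{lemma}\label{lem:nsp}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least
$1-4n_1^{-10}$,
\begin{equation}\label{eq:nsp}
\|P_\Omega H\|_1\le\tfrac15\big(\|H\|_1+\sqrt{n_1}\,\|\PTp H\|_*\big)
\qquad\text{for all }H\in\R^{n_1\times n_2}.
\end{equation}
\end{lemma}

\section{Conclusion}

The stability of \rootpcp{} is a consequence of the single inequality
\eqref{eq:nsp}, which has a direct proof. Since that inequality involves neither
$S_0$ nor $Z_0$, both may be chosen by an adversary who has seen $\Omega$. The
bound \eqref{eq:sharper} improves on \cite{ZYW} by a factor of order
$\sqrt{n_2/(\nu r)}$. The experiments in \cite{ZYW} suggest that for random noise
the error is $O(\|Z_0\|_F)$. Our argument treats the noise as worst case and does
not prove this.

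\appendix

\section{Proof of Lemmas \ref{lem:comp}--\ref{lem:nsp} and Main Theorem
\ref{thm:main}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Take the two families of variables to be independent, and replace
$(\delta_i-2p)|h_i|$ by $\xi_ih_i$ for one index $i$ at a time. After conditioning
on the variables with other indices, it suffices to show that
\begin{equation}\label{eq:one}
\Ex\max_{h\in K}w(h)e^{(\delta_i-2p)|h_i|}\le\Ex\max_{h\in K}w(h)e^{\xi_ih_i}
\end{equation}
for every continuous $w>0$. Let $a$ and $b$ attain the maximum on the left when
$\delta_i=1$ and $\delta_i=0$, respectively. Choose $s\in\{\pm1\}$ with
$sa_i=|a_i|$. On the right, take $h=a$ when $\xi_i=s$, and $h=b$ otherwise. This
shows that the right side is at least
\[
p\,w(a)e^{|a_i|}+w(b)\big(pe^{-|b_i|}+1-2p\big)
\ \ge\ p\,w(a)e^{|a_i|}+(1-p)\,w(b)e^{-\frac{p}{1-p}|b_i|},
\]
by convexity of the exponential. Since $p/(1-p)\le2p$, this is at least
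$p\,w(a)e^{(1-2p)|a_i|}+(1-p)\,w(b)e^{-2p|b_i|}$, which is the left side of
\eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The ratio $(\cosh s-1)/(e^{(s/200)^2}-1)$ has a finite limit as $s\to0$ and tends
to $0$ as $|s|\to\infty$, so it is bounded. We can therefore fix
$0<\rho_s\le1/100$ such that every $p$-sign $\xi$ with $p\le\rho_s$ satisfies
\[
\Ex\, e^{s\xi}=1+2p(\cosh s-1)\le e^{(s/200)^2}\qquad\text{for all }s\in\R .
\]
Bounding a maximum by a sum and using independence, we get, for any finite set
$\mathcal M$ of matrices,
\begin{equation}\label{eq:union}
\Ex\max_{M\in\mathcal M}e^{\ip{E}{M}}
\le|\mathcal M|\max_{M\in\mathcal M}e^{\|M\|_F^2/200^2}.
\end{equation}

For the first bound, apply \eqref{eq:union} to the matrices
$\pm tP_T(e_ie_j^*)$. By \eqref{eq:lev},
\[
\Ex\, e^{t\|P_TE\|_\infty}
\le2n_1n_2\exp\Big(\frac{(\log n_1)^2}{4}\cdot\frac{2\nu r}{n_2}\Big)
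\le2n_1^{2+1/20}\le n_1^6 .
\]

For the second, recall that the unit sphere of $\R^k$ contains a $1/4$-net with at
most $9^k$ points \cite[Corollary 4.2.13]{Ver}. Let $x$ and $y$ range over such
nets for $k=n_1$ and $k=n_2$. Approximating the top singular vectors of $E$ gives
$\max_{x,y}x^*Ey\ge\|E\|/2$. So \eqref{eq:union}, applied to the matrices
$200\sqrt{n_1}\,xy^*$, gives
\[
\Ex\, e^{100\sqrt{n_1}\|E\|}\le81^{n_1}e^{n_1}\le e^{6n_1}.
\]
Raise this to the power $(\log n_1)/n_1\le1$. By Jensen's inequality,
$\Ex\, e^{t\lambda\|E\|}\le n_1^6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nsp}]
Let $\Omega'$ contain each entry independently with probability
$p=m/(n_1n_2)\le\rho_s$, and let $E$ and $t$ be as in Lemma \ref{lem:mom}. Apply
Lemma \ref{lem:comp} to the ball $K=\{H:N(H)\le t\}$, followed by \eqref{eq:split}
and Lemma \ref{lem:mom}:
\[
\Ex\max_{H\in K}e^{\|P_{\Omega'}H\|_1-2p\|H\|_1}
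\le\Ex\max_{H\in K}e^{\ip{E}{H}}
\le\Ex\, e^{t\|P_TE\|_\infty}+\Ex\, e^{t\lambda\|E\|}\le2n_1^6 .
\]
If \eqref{eq:nsp} fails for $\Omega'$, then by scaling it fails at some $H$ with
$N(H)=t$. For this $H$,
\[
\|P_{\Omega'}H\|_1-2p\|H\|_1>\frac t5-\frac t{50}=18\log n_1 .
\]
By Markov's inequality, this happens with probability at most $2n_1^{-12}$.

Conditioned on $|\Omega'|=m$, the set $\Omega'$ has the law of $\Omega$. Since $m$
is the mode of the binomial variable $|\Omega'|$, the conditioning event has
probability at least $1/(n_1n_2+1)\ge1/(2n_1^2)$. Hence \eqref{eq:nsp} fails for
$\Omega$ with probability at most $4n_1^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume that \eqref{eq:nsp} holds; the rest is deterministic. Put
$A=\widehat L-L_0$, $B=\widehat S-S_0$ and $G=A+B$. Since $\log n_1\ge5/2$,
condition \eqref{eq:cond} gives $r\le\nu r\le n_2/25$. Therefore
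\[
\|UV^*\|_F=\sqrt r\le\tfrac15\sqrt{n_2},\qquad
\|UV^*\|_\infty\le\tfrac15\lambda .
\]
We bound from below the change in each term of the objective between $X_0$ and
$\widehat X$.

\emph{The nuclear norm.} Let $U_1\Sigma_1V_1^*$ be a compact SVD of $\PTp A$. Then
$U^*U_1=0$ and $V^*V_1=0$, so $\|UV^*+U_1V_1^*\|\le1$. Pairing this matrix with
$\widehat L=L_0+A$, and then writing $A=G-B$, gives
\begin{equation}\label{eq:t1}
\|\widehat L\|_*-\|L_0\|_*\ \ge\ \|\PTp A\|_*+\ip{UV^*}{A}
\ \ge\ \|\PTp A\|_*-\tfrac15\sqrt{n_2}\,\|G\|_F-\tfrac15\lambda\|B\|_1 .
\end{equation}

\emph{The $\ell_1$ norm.} As $S_0$ vanishes outside $\Omega$, we have
$\|\widehat S\|_1-\|S_0\|_1\ge\|B\|_1-2\|P_\Omega B\|_1$. Apply \eqref{eq:nsp} to
$B$, and use $\|\PTp B\|_*\le\|\PTp A\|_*+\sqrt{n_2}\|G\|_F$:
\begin{equation}\label{eq:t2}
\lambda\|\widehat S\|_1-\lambda\|S_0\|_1
\ \ge\ \tfrac35\lambda\|B\|_1-\tfrac25\|\PTp A\|_*-\tfrac25\sqrt{n_2}\,\|G\|_F .
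\end{equation}

\emph{The residual.} We have $\widehat L+\widehat S-D=G-Z_0$ and
$\tfrac7{10}\sqrt{n_2}\le\mu\le\tfrac34\sqrt{n_2}$. By the triangle inequality,
\begin{equation}\label{eq:t3}
\mu\|G-Z_0\|_F-\mu\|Z_0\|_F
\ \ge\ \tfrac7{10}\sqrt{n_2}\,\|G\|_F-\tfrac32\sqrt{n_2}\,\|Z_0\|_F .
\end{equation}

Because $\widehat X$ is a minimizer, the left sides of
\eqref{eq:t1}--\eqref{eq:t3} sum to at most $0$. Adding the three inequalities and
multiplying by $10\sqrt{n_1}$ gives
\begin{equation}\label{eq:sum}
4\|B\|_1+6\sqrt{n_1}\,\|\PTp A\|_*+\sqrt{n_1n_2}\,\|G\|_F
\le15\sqrt{n_1n_2}\,\|Z_0\|_F .
\end{equation}
This proves \eqref{eq:main}, since
$\|\widehat X-X_0\|_1=\|A\|_1+\|B\|_1\le2\|B\|_1+\sqrt{n_1n_2}\|G\|_F$.

For the additional bound \eqref{eq:sharper}, put $\gamma=\sqrt{\nu r/n_2}$.
Expanding $B$ in its entries and using \eqref{eq:lev} gives
$\|P_TB\|_F\le2\gamma\|B\|_1$. Since $A=\PTp A+P_TG-P_TB$,
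\[
\|\widehat X-X_0\|_F\le2\|A\|_F+\|G\|_F
\le4\gamma\|B\|_1+2\|\PTp A\|_*+3\|G\|_F .
\]
If $r\ge1$, then $\gamma\sqrt{n_1}\ge1$ and $\gamma\sqrt{n_1n_2}\ge3$. The last
expression is then at most $\gamma$ times the left side of \eqref{eq:sum}, which
proves \eqref{eq:sharper}.
\end{proof}

\end{document}
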